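# Exact Conditions for Stealthy Attack Detection by Topology Switching at a Secret Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one switch between two connected undirected topologies exposes the covert and zero-dynamics attacks on a consensus network of double integrators. The attacker may know both topologies, inject arbitrary signals at the compromised agents, and mask them in every monitored output. It does not know the switching time and needs a positive time to react. For arbitrary link weights, a rank test is necessary and sufficient for every such attack to be revealed at almost every switching time at which it is acting or has left a disagreement. For generic weights, the largest tolerable number of compromised agents is given by a graph formula that is the same for every nonempty set of monitored agents. In particular, on an $(f+1)$-connected graph with generic weights, any $f+1$ switched links without a cycle and the velocity of one agent suffice against $f$ compromised agents, while $f$ links never do. The probability of a miss at a positive threshold is also bounded.

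## I. Introduction

Multi-agent systems such as vehicle teams and power networks are often supervised through a few measurements. An adversary with a model of the network can make these measurements look normal, either by exciting the zero dynamics [1] or by subtracting its own effect from the sensor data [2]. These are the zero-dynamics attack (ZDA) and the covert attack. A defender can invalidate the adversary's model by switching communication links. This paper asks which switches work, and how many links and monitored agents they need.

*Literature review:* Revealing a ZDA by modifying the system goes back to [3]. Moving target defenses use secret or randomly switched dynamics against covert and other integrity attacks [4]–[6]. For second-order consensus, Mao, Akyol and Zhang [7] characterized ZDA detectability against any number of compromised agents. Their condition places a monitor in every component of the graph of switched links, isolated agents included. Links and monitors together must then number at least $N$, the size of the network. Intermittent ZDAs are treated under spectral conditions in [8], and topologies are optimized numerically in [9].

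For fixed networks, generic attack detectability is tied to connectivity and related graph properties [10]–[12]. Generic ranks of Laplacian submatrices serve the same purpose for static attacks in [13]. Discernibility of a topology change in the absence of attacks is studied in [14], and modulo consensus in [15].

The closest work is that of Bahrami and Jafarnejadsani [16], tested on aerial vehicles in [17]. There, local observers trigger a switch so that a central observer can see the attack. Their main result [16, Th. III.3] imposes three conditions:

- **(C1)** No nonzero vector in the range of the Laplacian change vanishes at all monitored agents.
- **(C2)** The new Laplacian has distinct eigenvalues.
- **(C3)** Its nonconstant eigenvectors have distinct entries within each component of switched links.

These are stated as necessary for excluding undetectable attacks, and as sufficient for detecting a ZDA when the network is away from consensus. No sufficient condition is given for covert attacks. Moreover, (C1) requires at least as many monitors as the rank of the Laplacian change.

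*Statement of contributions:* The attacker in [16] does not know the switching time. We exploit this by drawing that time at random, and we assume, as in [8], that the attacker cannot react instantly.

First, for arbitrary weights, we replace (C1)–(C3) by one necessary and sufficient condition for detection at almost every switching time (Theorem III.2). It covers all covert attacks and ZDAs, applies at consensus, and can hold when (C1)–(C3) all fail.

Second, for generic weights, we find exactly how many compromised agents a given set of switched links tolerates (Theorem III.4). One monitored agent always attains this number. Within it, non-decaying ZDAs are revealed at every switching time.

Third, on $(f+1)$-connected graphs with generic weights, the least number of switched links against $f$ compromised agents is exactly $f+1$, whatever the size of the network (Corollary III.5).

Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V concludes. Proofs are in the appendices.

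## II. Problem Formulation

### A. Preliminaries

**Notation.** The vector of ones is $\mathbf 1$, and $\operatorname{col}$ stacks its arguments. For an index set $\mathcal F$, the matrix $I_{\mathcal F}$ consists of the corresponding columns of the identity. The symbol $|\cdot|$ denotes cardinality or the Euclidean norm. A vector is *constant* if it is a multiple of $\mathbf 1$.

**Graph theory.** Graphs are undirected, with node set $\mathcal V=\{1,\dots,N\}$. A link has weight $a_{ij}>0$, and $a_{ij}=0$ for an absent link. The Laplacian acts by $(L\xi)_i=\sum_j a_{ij}(\xi_i-\xi_j)$.

The set $\mathcal N[X]$ consists of $X\subseteq\mathcal V$ and its neighbors. For a partition $\Pi$ of $\mathcal V$, the set $\partial\Pi$ consists of the nodes that have a neighbor in another part. A graph is $k$-connected if $N>k$ and it stays connected after any deletion of fewer than $k$ nodes.

### B. Problem Statement

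**System model.** We use the closed loop of [16]. With positions $x$, velocities $v$, state $\mathbf x=\operatorname{col}(x,v)$ and gains $\alpha,\gamma>0$,

$$
\dot{\mathbf x}=\mathbf A_{\sigma(t)}\mathbf x+\mathbf B\mathbf u_a,\qquad \mathbf y=\mathbf C\mathbf x-\mathbf u_s, \tag{1}
$$

$$
\mathbf A_\sigma=\begin{bmatrix}0&I\\-\alpha L_\sigma&-\gamma I\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}0\\ I_{\mathcal F}\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}I_{\mathcal M_x}^\top&0\\0&I_{\mathcal M_v}^\top\end{bmatrix}.
$$

The compromised agents form the set $\mathcal F\subsetneq\mathcal V$. The monitored agents form $\mathcal M=\mathcal M_x\cup\mathcal M_v\neq\emptyset$, and we write $M=I_{\mathcal M}^\top$.

**Communication topology switching.** At a time $\tau>0$ the network passes from the normal mode $\sigma=1$ to a safe mode $\sigma=q$. Both graphs $\mathcal G_1$ and $\mathcal G_q$ are connected. Put $\Delta=L_q-L_1$ and $\Delta\mathbf A=\mathbf A_q-\mathbf A_1$.

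The set $\mathcal S\ne\emptyset$ of *switched links* consists of the links that are added, removed or reweighted. The components of $(\mathcal V,\mathcal S)$, including single nodes, are called *blocks*.

**Definition II.1 (Generic weights).** The weights are *generic* if the weights of $\mathcal G_1$, together with the nonzero new weights on $\mathcal S$, are algebraically independent over $\mathbb Q$.

For given graphs and $\mathcal S$, almost all choices of these weights are generic.

**Adversary model.** An *attack on $\mathcal F$* is given by

$$
\dot{\tilde{\mathbf x}}=\mathbf A_1\tilde{\mathbf x}+\mathbf B\mathbf u_a,\qquad \mathbf u_s=\mathbf C\tilde{\mathbf x}, \tag{2}
$$

with any locally integrable $\mathbf u_a$ and any $\tilde{\mathbf x}(0)$. Let $\mathbf x^\circ$ be the state of (1) if no switch occurs. Then $\bar{\mathbf x}=\mathbf x^\circ-\tilde{\mathbf x}$ is an attack-free motion, and $\mathbf y=\mathbf C\bar{\mathbf x}$. Conversely, every pair $(\mathbf u_a,\mathbf u_s)$ that reproduces an attack-free output in the normal mode has the form (2).

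A *covert attack* has $\tilde{\mathbf x}(0)=0$. A *ZDA* has $\tilde{\mathbf x}=\operatorname{Re}(\tilde{\mathbf x}_0e^{\lambda t})$, $\mathbf u_a=\operatorname{Re}(\mathbf u_0e^{\lambda t})\not\equiv0$ and $\mathbf u_s=0$. It is *non-decaying* if $\operatorname{Re}\lambda\ge0$.

**Assumption 1 (Disclosed information).** The attacker may know both topologies and the state, but not $\tau$. Up to time $\tau+\delta$, for some $\delta>0$, its signals are those it would have used without the switch.

**Detectors.** We treat two detectors together.

- The *normal-mode detector* compares $\mathbf y$ with $\mathbf C\bar{\mathbf x}$. It need not be told of the switch.
- The *switch-aware detector* compares $\mathbf y$ with the output of the attack-free switched system started at $\bar{\mathbf x}(0)$. It stays silent when there is no attack.

Subtracting the unswitched motion from the switched one shows that, on $[\tau,\tau+\delta]$, the residual of either detector is

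$$
\mathbf r_\tau(t)=\mathbf C\int_\tau^t e^{\mathbf A_q(t-s)}\Delta\mathbf A\,\mathbf z(s)\,ds. \tag{3}
$$

Here $\mathbf z=\mathbf x^\circ$ for the first detector and $\mathbf z=\tilde{\mathbf x}$ for the second. We use (3) to define $\mathbf r_\tau$ for all $t\ge\tau$. In both cases $\mathbf z=\operatorname{col}(z,\dot z)$ ranges over all solutions of

$$
\ddot z+\gamma\dot z+\alpha L_1z=I_{\mathcal F}\mathbf u_a. \tag{4}
$$

The central observer of [16] is equivalent to the first detector. Indeed, with observer gain $\mathbf G$, the switch changes its residual by $\mathbf r_\tau-\mathbf C\mathbf e$, where $\dot{\mathbf e}=\mathbf A_1\mathbf e+\mathbf G(\mathbf r_\tau-\mathbf C\mathbf e)$ and $\mathbf e(\tau)=0$. This change vanishes on an interval starting at $\tau$ exactly when $\mathbf r_\tau$ does.

**Definition II.2 (Complete switch).** Let $\mathcal K=\{\operatorname{col}(a\mathbf 1,b\mathbf 1):a,b\in\mathbb R\}$. At a time $\tau$, an attack is

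1. *hidden* if $\mathbf r_\tau\equiv0$ on some interval $[\tau,\tau']$ with $\tau'>\tau$, and *revealed* otherwise;
2. *idle* if $\mathbf u_a(\tau)=0$ and $\mathbf z(\tau)\in\mathcal K$.

The switch is *complete for $\mathcal F$* if, for every initial state, every attack on $\mathcal F$ is revealed or idle at almost every $\tau$.

An idle attack injects nothing and shows no disagreement between agents. By (4), completeness means the same for both detectors. The term is borrowed from the power grid literature [18].

**Problem 1 (Detectability).** Characterize the switches that are complete for a given $\mathcal F$.

**Problem 2 (Resources).** Find the links and monitors needed for completeness whenever $|\mathcal F|\le f$, while keeping the consensus value private.

## III. Attack Detection and Privacy Preservation

### A. Effect of a Secret Switching Time

An attacker can tune its input so that (3) vanishes for one chosen $\tau$. Doing so for many nearby values of $\tau$ is much more restrictive. The relevant matrix is

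$$
H=\operatorname{col}(M,ML_q,\dots,ML_q^{N-1})\,\Delta. \tag{5}
$$

For $a\ge0$ and $T>0$, define

$$
W=\int_0^Te^{\mathbf A_q^\top s}\mathbf C^\top\mathbf Ce^{\mathbf A_qs}ds,\qquad
\phi(t)=W^{1/2}e^{\mathbf A_q(a+T-t)}\Delta\mathbf A\,\mathbf z(t). \tag{6}
$$

The function $\phi$ is continuously differentiable, since $\Delta\mathbf A\,\mathbf z=\operatorname{col}(0,-\alpha\Delta z)$.

**Lemma III.1 (Probability of a miss).** For every attack, the following hold.

1. $\phi(t)=0$ if and only if $Hz(t)=0$. If $Hz\equiv0$ on $[\tau,\tau']$, then $\mathbf r_\tau\equiv0$ there.
2. Let $\tau$ be uniform on $[a,a+T]$, and let $K>0$ bound $|\dot\phi|$ on this interval. For $\eta>0$ and $\varepsilon\ge0$,
$$
\Pr\Big(|\phi(\tau)|\ge\eta,\ \|\mathbf r_\tau\|_{L^2[a+T,a+2T]}\le\varepsilon\Big)\le\frac{4\varepsilon}{\eta}\Big(\frac1T+\frac K\eta\Big). \tag{7}
$$
3. The attack is hidden at only countably many $\tau$ with $Hz(\tau)\neq0$.

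*Proof:* See Appendix B. ∎

The bound (7) applies to the measured residual when the attacker does not react before $a+2T$. It depends on positions and velocities, with no bound required on $\mathbf u_a$.

### B. Attack Detectability Analysis

**Theorem III.2 (Attack detectability under switching).** Consider (1)–(2) under Assumption 1, with arbitrary weights. The switch is complete for $\mathcal F$ if and only if

$$
\operatorname{rank}\begin{bmatrix}\mu I+L_1&I_{\mathcal F}&\mathbf 1\\ H&0&0\\ \mathbf 1^\top&0&0\end{bmatrix}=N+|\mathcal F|+1\qquad\text{for all }\mu\in\mathbb C. \tag{8}
$$

If (8) fails, then for some initial state there is an attack on $\mathcal F$ that is hidden from both detectors at every $\tau$ and is idle only at isolated times.

*Proof:* See Appendix C. ∎

The next result shows when the exceptional switching times can be removed.

**Proposition III.3 (Prescribed switching time).** Suppose that (8) holds, and fix any $\tau>0$.

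1. The switch-aware detector reveals every ZDA on $\mathcal F$ at $\tau$.
2. Suppose that $(L_1,M)$ is observable and that $L_1,L_q$ share no nonzero eigenvalue. Then the normal-mode detector reveals every non-decaying ZDA on $\mathcal F$ at $\tau$.
3. Suppose (C1), that is, $\operatorname{Im}\Delta\cap\ker M=\{0\}$. Then an attack hidden at $\tau$ is idle almost everywhere on some interval starting at $\tau$.
4. If $|\mathcal F|>|\mathcal M|$, then for the zero initial state some covert attack starting at $\tau$ is hidden at $\tau$, although $\mathbf u_a\ne0$ almost everywhere afterwards.

*Proof:* See Appendix D. ∎

By item 4, an attacker who guesses $\tau$ forces the defender to use at least $|\mathcal F|$ monitors. We now show that, with a secret time and generic weights, one monitor is as good as all of them.

### C. Selection of Switched Links

For a union $X$ of blocks, let $n(X)$ be the number of blocks in $X$. If there are at least two blocks, define

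$$
\kappa_d=\min_X\big(|\mathcal N[X]|-n(X)\big),\qquad
\kappa_s=\min_\Pi\big(|\partial\Pi|-|\Pi|+2\big). \tag{9}
$$

Here $X$ ranges over the nonempty unions of blocks, and $\Pi$ over the partitions of $\mathcal V$ into at least two such unions. Neighbors are taken in $\mathcal G_1$. If there is only one block, put $\kappa_d=\kappa_s=N$. Finally, let $\kappa=\min(\kappa_d,\kappa_s)$.

The index $\kappa_d$ counts the agents needed to shield $X$ from the rest of the network while keeping each of its blocks together. The index $\kappa_s$ counts those needed to hold groups of blocks at fixed offsets.

**Theorem III.4 (Tolerable number of compromised agents).** Consider (1)–(2) under Assumption 1. Let $1\le f\le N-1$, and let $\mathcal M$ be any nonempty set.

1. If $f<\kappa$ and the weights are generic, the switch is complete for every $\mathcal F$ with $|\mathcal F|\le f$. Both detectors then reveal every non-decaying ZDA on such a set at every $\tau$.
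2. If $f\ge\kappa$, then, whatever the weights, the switch is not complete for some $\mathcal F$ with $|\mathcal F|\le f$. If $f\ge\kappa_s$, the hidden attack can hold a permanent disagreement. If $f>\kappa_d$, it can grow at any prescribed exponential rate.

*Proof:* See Appendix E. ∎

**Remark III.4.1 (Strength of the converse).** The attacks built for item 2 keep $z$ constant on each block. They therefore survive every switching schedule that changes only links in $\mathcal S$. For generic weights, Lemma A.2 shows that they have $\mathbf u_a\not\equiv0$ and that $(\mathbf A_1,\mathbf B)$ is controllable. A covert attacker can then reach these trajectories from $\tilde{\mathbf x}(0)=0$ in an arbitrarily short time.

**Corollary III.5 (Least number of switched links).** Under Assumption 1, let $1\le f\le N-2$.

1. A switch that is complete whenever $|\mathcal F|\le f$ has $|\mathcal S|\ge f+1$, whatever the weights and monitors.
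2. Let $\mathcal G_1$ be $(f+1)$-connected and the weights generic. If $\mathcal S$ contains $f+1$ links without a cycle, the switch is complete whenever $|\mathcal F|\le f$, with any single monitored agent.
3. Let the weights of $\mathcal G_1$ be arbitrary, and let the switch increase the weights on a spanning tree. For almost all increments, it is complete for every $\mathcal F\ne\mathcal V$, with any single monitored agent.

*Proof:* See Appendix F. ∎

The links in item 2 may all lie in one cluster, far from both the monitor and the compromised agents.

### D. Privacy Preservation

All the results allow $\mathcal M_x=\emptyset$. In that case, adding a common constant to the initial positions leaves the output unchanged in both modes. Absolute positions and the consensus value therefore cannot be reconstructed, as in [16, Lemma III.1]. We claim no privacy for relative positions or for the topology.

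**Remark III.5.1 (Initial state).** The reference $\mathbf C\bar{\mathbf x}$ is analytic, so the data before $\tau$ determine it. If $(L_1,M)$ is observable, as it is for generic weights, these data determine $\bar{\mathbf x}(0)$ up to an unmeasured common shift of the positions. They then determine the switch-aware reference too. Otherwise that detector must be given $\bar{\mathbf x}(0)$.

### E. Attack Detection Procedure

Algorithm 1 adds a private delay to the triggering scheme of [16].

> **Algorithm 1: Topology switching at a secret time**
>
> 1. Choose a switch satisfying (8) whenever $|\mathcal F|\le f$. For generic weights, it suffices to check $\kappa>f$.
> 2. Run the local observers of [16] until one raises an alarm, at time $t_d$.
> 3. Draw a private delay $\theta$, uniform on $[0,T]$.
> 4. Switch the links in $\mathcal S$ at $\tau=t_d+\theta$.
> 5. Report an attack if the central residual exceeds its threshold.

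The time $t_d$ and the unswitched motion do not depend on $\theta$. With exact measurements and zero threshold, the attack is thus revealed or idle at $\tau$ with probability one. For a positive threshold, use (7) with $a=t_d$.

## IV. Examples

*Case 1: (C1)–(C3) all fail.* Take a star with three leaves and unit weights, let $L_q=2L_1$, and monitor the velocities of two leaves. Condition (C1) fails because $\operatorname{rank}\Delta=3$. Condition (C2) fails because $L_q$ has eigenvalues $0,2,2,8$. Condition (C3) fails for the eigenvector $(3,-1,-1,-1)$.

However, no eigenvector vanishes at both monitored leaves. Hence $(L_q,M)$ is observable and $\ker H=\operatorname{span}\mathbf 1$, so the switch is complete for every $\mathcal F\neq\mathcal V$. Since $L_1$ has eigenvalues $0,1,1,4$, Proposition III.3 shows that every non-decaying ZDA is revealed at every $\tau$.

*Case 2: few links and one monitor.* Place 19 agents on a ring and link each to the two nearest agents on either side, with generic weights. This graph is 4-connected. Removing $\{1,2\},\{2,3\},\{3,4\},\{4,5\}$ leaves it connected.

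With one velocity measurement, this switch is complete against any three compromised agents. No switch of three links is. For the same switch, (C1) needs four monitors. The component condition of [7], which addresses any number of ZDA agents, needs fifteen.

*Case 3: a static obstruction.* Join two connected clusters of $m\ge3$ agents by one link, and switch a spanning tree in each cluster. Then $\kappa_d=m$ but $\kappa_s=2$. The two ends of the joining link can hold the clusters apart, and no switch inside the clusters reveals this.

*Case 4: genericity is needed.* On a complete graph with unit weights, the $i$-th unit vector satisfies $L_1e_i=Ne_i-\mathbf 1$. If no switched link touches $i$, then $He_i=0$ and (8) fails for $\mathcal F=\{i\}$. One compromised agent thus forces at least $N/2$ switched links, whereas two suffice for generic weights.

## V. Conclusions

For an attacker who neither knows the switching time nor reacts instantly, detection at almost every switching time was characterized by a rank test. For generic weights, the test reduces to a graph index that does not depend on the monitored set. On $(f+1)$-connected graphs with such weights, one monitor and $f+1$ switched links suffice against $f$ compromised agents, and neither number can be lowered. Instantaneous feedback attacks are not covered. The choice of weights and monitors that optimizes the bound (7) also remains open.

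## Appendix A: Generic Laplacians

**Lemma A.1.** Let $L$ be the Laplacian of a connected graph with algebraically independent positive weights. Let $\mathcal F\subsetneq\mathcal V$, possibly empty, and $\mu,c\in\mathbb C$. Suppose that a nonconstant $\xi\in\mathbb C^N$ satisfies

$$
(L\xi)_i+\mu\xi_i=c\qquad\text{for all }i\notin\mathcal F. \tag{10}
$$

Let $\Pi$ be the partition into level sets of $\xi$, let $X$ be its support, and let $p$ be the number of its distinct nonzero values.

1. If $\mu\ne0$ and $c=0$, then $|\mathcal N[X]\setminus\mathcal F|\le p$.
2. If $\mu=0$ and $c=0$, then $|\partial\Pi\setminus\mathcal F|\le|\Pi|-2$.
3. If $\mu=0$ and $c\neq0$, then $N-|\mathcal F|\le|\Pi|-1$.

*Proof:* Let $\Gamma$ be the graph on $\partial\Pi$ formed by the links with $\xi_i\ne\xi_j$. Call a component of $\Gamma$ *free* if it does not meet $\mathcal F$, and let $b$ be the number of free components.

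Take as roots the nodes of $\mathcal F\cap\partial\Pi$ and one node in each free component. For every other node of $\Gamma$, select a link of $\Gamma$ leading closer to the roots. This selects $|\partial\Pi\setminus\mathcal F|-b$ distinct links.

At a non-root node, (10) can be solved for the weight of its selected link, because the coefficient $\xi_i-\xi_j$ is nonzero. Process the nodes in order of decreasing distance from the roots. Every selected weight is then a rational function of $\xi,\mu,c$ and the unselected weights. Comparing transcendence degrees over $\mathbb Q$ gives

$$
|\partial\Pi\setminus\mathcal F|-b\le\operatorname{trdeg}\mathbb Q(\xi,\mu,c). \tag{11}
$$

Links outside $\Gamma$ contribute nothing to (10). So a free component $D$, with its own Laplacian $L_D$, satisfies

$$
(L_D+\mu I)\,\xi|_D=c\mathbf 1. \tag{12}
$$

*Item 1.* A node of $X\setminus\mathcal F$ has $(L\xi)_i\ne0$, so it lies in $\partial\Pi$. A node of $\mathcal N[X]\setminus X$ also lies in $\partial\Pi$. It therefore suffices to prove $|\partial\Pi\setminus\mathcal F|\le p$.

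Scale $\xi$ so that one of its values is $1$. The right side of (11) is then at most $p$, which settles the case $b=0$.

Suppose that $D$ and $D'$ are two free components. By (12), $\mu$ is algebraic over the field generated by the weights of $D$. The weights of $D'$ are therefore algebraically independent over $\mathbb Q(\mu)$. Yet $\det(L_{D'}+\mu I)=0$ is a polynomial relation among them with constant term $\mu^{|D'|}\neq0$. This contradiction shows that $b\le1$.

If $b=1$, summing (12) gives $\sum_{i\in D}\xi_i=0$. Since $\xi|_D\ne0$, this is a nontrivial integer linear relation among the $p$ nonzero values. It cannot involve the value $1$ alone, so it determines another value from the rest. The right side of (11) is then at most $p-1$, and the claim follows.

*Items 2 and 3.* If $\mu=0$ and $D$ is free, summing (12) gives $c=0$. Then $\xi$ is constant on $D$, contrary to the definition of $\Gamma$. Hence $b=0$.

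If $c=0$, shift and scale $\xi$ so that two of its values are $0$ and $1$. Then (11) gives item 2.

If $c\ne0$, then (10) places every node outside $\mathcal F$ in $\partial\Pi$. Shift and scale so that one value is $0$ and $c=1$. Then (11) gives item 3. ∎

**Lemma A.2.** For generic weights, the following hold.

1. For $L\in\{L_1,L_q\}$, every eigenvector with a nonzero eigenvalue has nonzero, pairwise distinct entries. All eigenvalues are simple, and $(L,M)$ is observable.
2. $\ker H=\ker\Delta$ is the space of vectors that are constant on each block.
3. $L_1$ and $L_q$ share no nonzero eigenvalue.

Generic simplicity of the spectrum and nonvanishing of the entries are known [19].

*Proof:* *Item 1.* Apply Lemma A.1(1) with $\mathcal F=\emptyset$. It gives $|\mathcal N[X]|\le p\le|X|$, so connectivity forces $X=\mathcal V$ and $p=N$. Thus no eigenvector has a zero entry, which implies both simplicity and observability.

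*Item 2.* Observability gives $\ker H=\ker\Delta$. The weight changes on $\mathcal S$ are algebraically independent. On a block with at least two nodes, a principal cofactor of $\Delta$ is the spanning tree polynomial in these changes, by the matrix-tree theorem. It is therefore nonzero, and the kernel on that block consists of the constants.

*Item 3.* Some link $\{i,j\}\in\mathcal S$ has a nonzero weight $w$ that occurs in only one of the two Laplacians, say $L$. A common eigenvalue $\nu\ne0$ is algebraic over the field generated by the weights other than $w$. Hence $\det(L-\nu I)$, as a polynomial in $w$, vanishes identically. Its derivative in $w$ is

$$
(e_i-e_j)^\top\operatorname{adj}(L-\nu I)(e_i-e_j).
$$

Since $\nu$ is simple, this is a nonzero multiple of $(\xi_i-\xi_j)^2$, where $\xi$ is the eigenvector. By item 1 it is nonzero, a contradiction. ∎

## Appendix B: Proof of Lemma III.1

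*Item 1.* Let $R_\sigma(s)=((s^2+\gamma s)I+\alpha L_\sigma)^{-1}$. In mode $q$, the free motion from $\operatorname{col}(0,\Delta\xi)$ has position transform $R_q(s)\Delta\xi$ and velocity transform $sR_q(s)\Delta\xi$. Expanding in powers of $(s^2+\gamma s)^{-1}$ and using the Cayley–Hamilton theorem gives

$$
\operatorname{col}(0,\Delta\xi)\text{ is unobservable}\iff MR_q(s)\Delta\xi\equiv0\iff H\xi=0. \tag{13}
$$

The unobservable subspace of $(\mathbf A_q,\mathbf C)$ equals $\ker W$ and is invariant under $e^{\mathbf A_qt}$ for all real $t$. Both claims now follow from (3) and (6).

*Item 2.* For $a\le\tau<\tau'\le a+T$, (3) and (6) give

$$
\|\mathbf r_\tau-\mathbf r_{\tau'}\|_{L^2[a+T,a+2T]}=\Big|\int_\tau^{\tau'}\phi(s)\,ds\Big|.
$$

Suppose that both times belong to the event in (7), and that $\ell=\tau'-\tau\le\eta/K$. Then

$$
2\varepsilon\ge\Big|\int_\tau^{\tau'}\phi(s)\,ds\Big|\ge\eta\ell-\tfrac12K\ell^2\ge\tfrac12\eta\ell,
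$$

so $\ell\le4\varepsilon/\eta$. Cover $[a,a+T]$ by at most $1+TK/\eta$ intervals of length at most $\eta/K$. The event meets each in a set of diameter at most $4\varepsilon/\eta$. Adding these bounds and dividing by $T$ proves (7).

*Item 3.* For $\varepsilon=0$, the preceding argument shows that the event is a finite set. Suppose that $Hz(\tau)\ne0$ and $\mathbf r_\tau\equiv0$ on $[\tau,\tau']$. Choose rational $a,T$ with $a\le\tau\le a+T$ and $a+2T\le\tau'$. Then choose a rational $\eta\in(0,|\phi(\tau)|]$. This places $\tau$ in one of countably many finite sets. ∎

## Appendix C: Proof of Theorem III.2

We have $H\mathbf 1=0$ and $L_1\mathbf 1=0$. Also, $[I_{\mathcal F}\ \mathbf 1]$ has full column rank because $\mathcal F\ne\mathcal V$. Hence (8) fails exactly when there are complex $\mu,c,u$ and a nonconstant $\xi$ with

$$
H\xi=0,\qquad(\mu I+L_1)\xi=I_{\mathcal F}u+c\mathbf 1. \tag{14}
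$$

*Sufficiency.* Assume (8), and let $Z=\{t:Hz(t)=0\}$. By Lemma III.1(3), it suffices to show that the attack is idle at almost every $t\in Z$.

We use the standard recursion for controlled invariant subspaces [20]:

$$
\mathcal W_0=\{\operatorname{col}(x,v):Hx=0\},\qquad
\mathcal W_{k+1}=\{\mathbf w\in\mathcal W_k:\mathbf A_1\mathbf w\in\mathcal W_k+\operatorname{Im}\mathbf B\}.
$$

It stops at a subspace $\mathcal W$ with $\mathbf A_1\mathcal W\subseteq\mathcal W+\operatorname{Im}\mathbf B$. Since $\mathcal K\subseteq\mathcal W_0$ is $\mathbf A_1$-invariant, $\mathcal K\subseteq\mathcal W$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Apply this to the projection of $\mathbf z$ onto $\mathcal W_k^\perp$. If $\mathbf z\in\mathcal W_k$ almost everywhere on $Z$, then $\mathbf A_1\mathbf z+\mathbf B\mathbf u_a\in\mathcal W_k$, and hence $\mathbf z\in\mathcal W_{k+1}$, almost everywhere on $Z$. By induction,

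$$
\mathbf z(t)\in\mathcal W\quad\text{and}\quad\dot{\mathbf z}(t)\in\mathcal W\qquad\text{for almost every }t\in Z. \tag{15}
$$

Suppose that $\mathcal W\ne\mathcal K$. By extending a basis of $\mathcal K$ to one of $\mathcal W$, choose a matrix $\mathbf F$ with $\mathbf F\mathcal K=0$ and $(\mathbf A_1+\mathbf B\mathbf F)\mathcal W\subseteq\mathcal W$. The induced map on $\mathcal W/\mathcal K$ has a complex eigenvalue $\lambda$, with an eigenvector represented by $\operatorname{col}(\xi,\omega)$. Thus $H\xi=0$ and, for some $u$,

$$
\omega-\lambda\xi\in\operatorname{span}\mathbf 1,\qquad
\alpha L_1\xi+(\lambda+\gamma)\omega-\alpha I_{\mathcal F}u\in\operatorname{span}\mathbf 1.
$$

If $\xi$ were constant, $\omega$ would be too, and the eigenvector would be zero in the quotient. So $\xi$ is nonconstant. Eliminating $\omega$ gives (14) with $\mu=(\lambda^2+\gamma\lambda)/\alpha$, contradicting (8).

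Therefore $\mathcal W=\mathcal K$. By (15), almost everywhere on $Z$ we have $\mathbf z\in\mathcal K$ and $\mathbf B\mathbf u_a=\dot{\mathbf z}-\mathbf A_1\mathbf z\in\mathcal K$. Since $\mathcal F\ne\mathcal V$, the latter forces $\mathbf u_a=0$.

*Necessity.* Given (14), choose $\lambda$ with $\lambda^2+\gamma\lambda=\alpha\mu$, and a solution $h$ of $\ddot h+\gamma\dot h=-\alpha ce^{\lambda t}$. Then

$$
z=\xi e^{\lambda t}+h\mathbf 1,\qquad \mathbf u_a=\alpha ue^{\lambda t} \tag{16}
$$

solves (4), and $Hz\equiv0$. Its real or imaginary part is a real solution for which $z(0)$ is a nonconstant vector. By analyticity, $z(t)$ is nonconstant except at isolated times.

Take this solution as $\tilde{\mathbf x}$, and take $\bar{\mathbf x}=0$. Both detectors then have the same $\mathbf z$. By Lemma III.1(1), the attack is hidden at every $\tau$. ∎

## Appendix D: Proof of Proposition III.3

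*Item 1.* Here $z=\operatorname{Re}(\xi e^{\lambda t})$ for some $\xi$. The Laplace transform of $z(\tau+\cdot)$ has the form

$$
\frac{sg_1+g_0}{(s-\lambda)(s-\bar\lambda)}.
$$

If the attack is hidden, the analytic function $\mathbf r_\tau$ vanishes on $[\tau,\infty)$. Hence $MR_q(s)\Delta(sg_1+g_0)\equiv0$.

The substitution $s\mapsto-\gamma-s$ leaves $R_q$ unchanged. Subtracting the two identities gives $(2s+\gamma)MR_q(s)\Delta g_1\equiv0$. By (13), $Hg_1=0$, and then $Hg_0=0$. Thus $Hz\equiv0$, and the attack is hidden at every time. Completeness gives $\mathbf u_a\equiv0$, a contradiction.

*Item 2.* If the attack is hidden, analyticity gives $\mathbf C\bar{\mathbf x}=\mathbf C(\mathbf x-\tilde{\mathbf x})$ on $[\tau,\infty)$. Here $\mathbf x$ is the response of mode $q$ to the continued ZDA. All exponents on the right belong to $\operatorname{spec}\mathbf A_q\cup\{\lambda,\bar\lambda\}$.

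Let $\bar x_\nu$ be the component of the position $\bar x$ in the eigenspace of an eigenvalue $\nu>0$ of $L_1$. Its exponents are the roots of $s^2+\gamma s+\alpha\nu$. They have negative real parts, are not eigenvalues of $\mathbf A_q$, and occur in no other component.

So $\bar x_\nu$ produces zero output. Since it decays, $M\bar x_\nu\equiv0$, and observability gives $\bar x_\nu\equiv0$. Hence $\Delta\bar x\equiv0$. The two detectors then have the same residual, contradicting item 1.

*Item 3.* Let $d$ be the position part of the integral in (3). Then

$$
\ddot d+\gamma\dot d+\alpha L_qd=-\alpha\Delta z,\qquad d(\tau)=\dot d(\tau)=0.
$$

If $\mathbf r_\tau\equiv0$ on $[\tau,\tau']$, then $Md\equiv0$ there, and so $M\Delta z=-ML_qd$. By (C1), $\Delta z$ is a fixed linear function of $d$. The equation for $d$ is therefore homogeneous, which gives $d\equiv0$ and $\Delta z\equiv0$. The attack is thus hidden throughout $[\tau,\tau')$, and completeness gives the claim.

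*Item 4.* The real rational matrix $MR_q(s)\Delta R_1(s)I_{\mathcal F}$ has more columns than rows. Its kernel therefore contains a nonzero, strictly proper rational vector. Let $\mathbf u_a$ vanish before $\tau$, and let $\mathbf u_a(\tau+\cdot)$ be the inverse transform of this vector. This signal is analytic and not identically zero after $\tau$. With zero initial states, $\mathbf r_\tau\equiv0$. ∎

## Appendix E: Proof of Theorem III.4

*Item 1.* Suppose that (14) has a nonconstant solution with $|\mathcal F|\le f$. By Lemma A.2(2), $\xi$ is constant on each block. Hence there are at least two blocks, and the support and level sets of $\xi$ are unions of blocks. Apply Lemma A.1 to $L_1$.

- If $\mu\ne0$, replace $\xi$ by $\xi-(c/\mu)\mathbf 1$, so that $c=0$. Then $|\mathcal N[X]|-f\le p\le n(X)$, and $f\ge\kappa_d$.
- If $\mu=c=0$, then $|\partial\Pi|-f\le|\Pi|-2$, and $f\ge\kappa_s$.
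- If $\mu=0$ and $c\ne0$, then $N-f\le|\Pi|-1<n(\mathcal V)$. Taking $X=\mathcal V$ in (9) gives $f>\kappa_d$.

Each case contradicts $f<\kappa$. So (8) holds, and Theorem III.2 gives completeness. The statement on ZDAs follows from Proposition III.3 and Lemma A.2.

*Item 2.* Since $\kappa\le f<N$, there are at least two blocks. Every vector that is constant on each block lies in $\ker H$. It suffices to find a nonconstant such vector satisfying (10) for $L_1$.

Suppose first that $f\ge\kappa_s$, and let $\Pi$ attain $\kappa_s$. Choose $\mathcal F\subseteq\partial\Pi$ with $|\mathcal F|=\kappa_s$. Take $\mu=c=0$, and let $\xi$ be constant on each part of $\Pi$. Then (10) holds automatically outside $\partial\Pi$. There remain $|\Pi|-2$ homogeneous equations in $|\Pi|$ unknowns, so a real nonconstant solution exists. With $\lambda=0$ and $h=0$, (16) is a permanent disagreement.

Suppose next that $f\ge\kappa_d$, and let $X$ attain $\kappa_d$. Choose one representative in each block of $X$. Let $\mathcal F$ consist of the other nodes of $\mathcal N[X]$, so that $|\mathcal F|=\kappa_d$. Consider vectors $\xi$ that vanish outside $X$ and are constant on each block. Let $Q$ be the square matrix that maps their block values to the entries of $L_1\xi$ at the representatives.

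- If $X\ne\mathcal V$, take an eigenvector of $Q$ with eigenvalue $-\mu$. It gives a nonconstant $\xi$ satisfying (10) with $c=0$, since the equations outside $\mathcal N[X]$ hold automatically.
- If $X=\mathcal V$, then $Q\mathbf 1=0$ and $n(X)\ge2$. The map induced by $Q$ on $\mathbb C^{n(X)}/\operatorname{span}\mathbf 1$ has an eigenvector. It gives a nonconstant $\xi$ satisfying (10) for some $\mu$ and $c$.

Finally, if $f>\kappa_d$, add one representative to $\mathcal F$. Fix any $\lambda>0$, and put $\mu=(\lambda^2+\gamma\lambda)/\alpha$ and $c=0$. Now (10) imposes $n(X)-1$ equations on $n(X)$ unknowns, so it has a real solution $\xi\ne0$. This solution is nonconstant because $\mu\ne0$ and $\mathcal F\ne\mathcal V$. With $h=0$, (16) grows at rate $\lambda$. ∎

## Appendix F: Proof of Corollary III.5

Let $r=N-n(\mathcal V)$, the size of a largest subset of $\mathcal S$ without a cycle.

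*Item 1.* If $|\mathcal S|\le f\le N-2$, there are at least two blocks. Taking $X=\mathcal V$ gives $\kappa_d\le r\le f$, and Theorem III.4(2) applies.

*Item 2.* Here $r\ge f+1$. If there is one block, then $\kappa=N>f$. Otherwise we bound both indices in (9).

If $\mathcal N[X]=\mathcal V$, then $|\mathcal N[X]|-n(X)\ge r$. If not, $\mathcal N[X]\setminus X$ separates the graph, so it has at least $f+1$ nodes. Since $|X|\ge n(X)$, we obtain $\kappa_d\ge f+1$.

If $\partial\Pi=\mathcal V$, then $|\partial\Pi|-|\Pi|+2\ge r+2$. If not, some part $P$ contains a node outside $\partial\Pi$. The set $P\cap\partial\Pi$ separates this node from the other parts, so it has at least $f+1$ nodes. Every other part also meets $\partial\Pi$, which gives $|\partial\Pi|\ge f+|\Pi|$. Thus $\kappa_s\ge f+2$, and Theorem III.4(1) applies.

*Item 3.* Let $w$ be the vector of increments, so that $\Delta=\Delta(w)$ is the Laplacian of the tree. Let $m$ be the monitored agent. The observability determinant of $(\beta L_1+\Delta(w),e_m^\top)$ is a homogeneous polynomial in $(\beta,w)$. At $\beta=0$ it is not identically zero, by the proof of Lemma A.2(1) applied to the tree. By homogeneity, it is not identically zero at $\beta=1$ either.

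For almost all positive $w$, the pair $(L_q,e_m^\top)$ is therefore observable, and $\ker H=\ker\Delta=\operatorname{span}\mathbf 1$. Hence (14) has no nonconstant solution, and Theorem III.2 applies. ∎
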